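# ESTIMATING DERIVATIVES OF A QUANTIZED GAUSSIAN FIELD: HOW MANY, AND HOW FAST

Claude

*Autonomous unpublished manuscript*

Let $Z$ be a zero mean Gaussian field on the unit cube of $\mathbb R^d$, $d\ge2$, with known covariance and with reproducing kernel space the Sobolev space of order $\nu+d/2$. A Matérn field of smoothness $\nu$ is an example. At $n$ independent uniformly distributed points we learn only the output of a fixed quantizer, which may have a single threshold. We wish to estimate the derivatives of order $k$, $1\le k<\nu$, at the point where a given axis-parallel segment first meets a threshold contour. If $2k\le d+1$, the smallest error attainable in probability is $n^{-r_k+o(1)}$, where

$$r_k=\frac{\nu-k}{\nu+d-1}\prod_{l=1}^{k}\frac{d+1-2l}{2\nu+d-1-2l}.\tag{*}$$

It is attained by differentiating the posterior mean. If $2k=d+1$ this estimate converges, but no estimate does so at a power rate. If $2k>d+1$ no estimate is consistent, however large $\nu$ may be. In the limit, the smoothest function compatible with the data gives the value zero to each of the recoverable derivatives.

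## 1. Introduction

A quantity $Z(t)$, say the strength of a planet's magnetic field, varies over a region of $d$-space and is read at places $t_1,\dots,t_n$. The link to the ground carries a few bits per reading. Finitely many thresholds, fixed before launch, cut the real line into intervals, and the message says only which interval $[a_i,b_i)$ contains $Z(t_i)$. More readings can be taken, but the thresholds cannot be refined. The experimenter sees roughly where the field passes through a threshold, and wants to know how steep it is there and how its slope is changing.

Wahba [16] posed this problem for a function of time. She proposed differentiating the smoothest function that passes through the reported intervals, and showed that this is a maximum likelihood procedure for general Gaussian models. Her report does not determine how well a derivative can be learned from such data, or whether the smoothest function learns it. We answer these questions on the threshold contours of a Gaussian field of finite Sobolev smoothness and known covariance.

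The mechanism is as follows. The data locate a contour, and $Z$ is constant on it. The contour is slightly rough, so knowing $Z$ on it is nearly as good as knowing $Z$ in a thin band. This gives the gradient along the contour, at a coarser resolution. The gradient is now a function known on a rough surface, and the argument can be repeated. Each repetition contributes a factor to (*), and at most $\lfloor (d+1)/2\rfloor$ are possible.

Posterior distributions for clipped fields are treated in [9] and [10], and the constrained spline as a posterior mode in [4]. Anisotropy is estimated from a level set in [3]. Local roughness is used to recover a deformation of an unquantized field in [1]. The exponent $\nu/(\nu+d-1)$ for locating a boundary is classical [13]. The closest idea known to us is that of Pitt and Robeva [15]. They ask when the values of a Gaussian field on a fixed set determine its germ there, and reduce the question to one about functions in the reproducing kernel space that vanish on the set. In our problem the set is produced by the field itself and is seen only through finitely many inequalities.

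Section 2 gives the model and the two main theorems. In Section 3 we show that the posterior mean succeeds and the smoothest function fails. The rate is obtained in Section 4. In Section 5 we show that neither the exponent nor the number of derivatives can be improved.

## 2. The Model and the Estimate of $\nabla^kZ(p)$

Let $T=[0,1]^d$ and write $t=(x,y)$, where $y$ is the last coordinate. Let $k$ be an integer with $1\le k<\nu$, and put $s=\nu+d/2$ and $D=\lceil s\rceil$. We assume throughout that $Z$ is a zero mean Gaussian field on $T$ with known covariance $K$, and that its reproducing kernel space $\mathcal H$ is $H^s(T)$ with an equivalent norm. The Matérn field, with spectral density $(1+|\xi|^2)^{-s}$, qualifies. Stationarity is not required.

We use Aronszajn's inclusion theorem [2] in the following form. If the space of a Gaussian field $Z'$ embeds in $\mathcal H$ with norm at most $C$, then $Z$ is in law the sum of $Z'/C$ and an independent Gaussian field. Comparison with the Matérn field in the other direction gives $E\|Z\|_{C^\alpha}^2<\infty$ for $\alpha<\nu$. From now on $\alpha$ is a non-integer in $(k,\nu)$, taken as close to $\nu$ as needed.

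Let $\mathcal D_n$ be the $\sigma$-field generated by $(t_i,a_i,b_i)$, $i\le n$, and put
$$\bar Z_n=E(Z\mid\mathcal D_n),\qquad n\le\infty .$$
By martingale convergence, $\bar Z_n\to\bar Z_\infty$ in $C^k(T)$ almost surely. An interior point $p$ is a *contour point* if $Z(p)$ is a threshold and $\nabla Z(p)\ne0$.

Fix a threshold $c$ and a closed segment $S$ in the interior of $T$, lying on the line $x=x_0$. Let $A$ be the event that $Z=c$ somewhere on $S$, and on $A$ let $p$ be the first such point. Let $\hat p_n$ be the first point of $S$ at which $\bar Z_n=c$, or an end of $S$ if there is none.

**Theorem 1.** *Let $d\ge2$ and $2k\le d+1$. Let the $t_i$ be independent, uniform on $T$, and independent of $Z$. Then the following hold for every $\eta>0$, with $r_k$ given by (\*).*

*(a)* $\;P\big(A,\ |\nabla^k\bar Z_n(\hat p_n)-\nabla^kZ(p)|>n^{-r_k+\eta}\big)\to0.$

*(b) For any $\mathcal D_n$-measurable estimates $\theta_n$,*
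$$P\big(A,\ |\theta_n-\partial_y^kZ(p)|\le n^{-r_k-\eta}\big)\to0 .$$

**Theorem 2.** *Let $t_1,t_2,\dots$ be any fixed dense sequence in $T$.*

*(a) If $d\ge2$ and $2k\le d+1$, then almost surely $\nabla^k\bar Z_n\to\nabla^kZ$ uniformly on the set of contour points.*

*(b) Let an interior point $t$ and an estimate $\theta$ be $\mathcal D_\infty$-measurable. Then $\theta\ne\nabla^kZ(t)$ almost surely on the event that $Z(t)$ is not a threshold. If $d=1$ or $2k>d+1$, the same holds on the event that $t$ is a contour point.*

Theorem 2 applies to the random design by conditioning on it.

The proofs are local. Let $B=I\times J$ be a closed box in the interior of $T$, with $I$ a cube and $J$ an interval. Let $\mathcal O$ be the set of $f\in C^1(T)$ such that $\partial_yf>0$ on $B$, $f<c$ on the bottom of $B$, $f>c$ on the top, and $f$ takes no other threshold value on $B$. This set is open and convex. For $f\in\mathcal O$, the level set $\{f=c\}\cap B$ is the graph of a function $g_f$ on $I$. We write $g=g_Z$.

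Choose $\alpha_l\uparrow\nu$ and weights $e_l>0$ so that $\|f\|_*=\sum e_l\|f\|_{C^{\alpha_l}}$ is almost surely finite at $Z$. For $\kappa>0$ put
$$\mathcal K=\{f:\ \|f\|_*\le1/\kappa,\ \text{and the open $C^1$ ball of radius $\kappa$ about $f$ lies in }\mathcal O\}.$$
This set is convex, and $P(Z\in\mathcal O\setminus\mathcal K)\to0$ as $\kappa\to0$. For $f\in\mathcal K$ the functions $g_f$ are bounded in each $C^\alpha$, stay away from the ends of $J$, and satisfy
$$\|g_f-g_{f'}\|_\infty\lesssim\|f-f'\|_\infty .\tag{2.1}$$
Constants implied by $\lesssim$ may depend on fixed choices such as $B,\kappa,\alpha,\eta$, but not on $n$ or on a length scale.

We may permute the coordinates, and may change the sign of $Z$ and of the thresholds. With this understood, a countable family of boxes suffices: every contour point lies in arbitrarily small members of the family with $Z\in\mathcal O$, and as near the middle of $I$, relative to its side, as we please. By Bulinskaya's lemma [8], there is almost surely no point of $S$ with $Z=c$ and $\partial_yZ=0$. Hence it suffices to prove Theorem 1 on the events $\{Z\in\mathcal O,\ p\in B\}$, with $I$ centered at $x_0$.

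**Lemma 1.** *Let $\Pi$ be the law of $Z$ conditioned on a convex Borel set of positive probability, or (almost surely) its law given $\mathcal D_\infty$. For $\xi\in L^2(\Pi)$, the function $h(t)=\operatorname{Cov}_\Pi(Z(t),\xi)$ belongs to $\mathcal H$, and $\|h\|_{\mathcal H}^2\le\operatorname{Var}_\Pi\xi$.*

**Proof.** Let $\ell=\sum\lambda_iZ(s_i)$ be a finite sum. Gaussian measures are log-concave [5]. So in the first case the density of $\ell$ under $\Pi$ is its normal density times a log-concave function. Such a factor cannot increase the variance [6, Theorem 5.1], and thus $\operatorname{Var}_\Pi\ell\le\operatorname{Var}\ell$. This covers conditioning on $\mathcal D_n$. It passes to $\mathcal D_\infty$ by martingale convergence for countably many $\ell$, and by continuity for the rest. Therefore
$$\Big(\sum\lambda_ih(s_i)\Big)^2\le\operatorname{Var}_\Pi\xi\cdot\sum\lambda_i\lambda_jK(s_i,s_j)$$
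for all finite sums, which is equivalent to the assertion. ∎

The next lemma expresses the roughness of the contour. When $Z\notin\mathcal O$, let $g(x)$ be the lowest $y\in J$ with $Z(x,y)=c$, or the lower end of $J$ if there is none. Then $g(x)$ always depends on $Z(x,\cdot)$ alone.

**Lemma 2.** *Let $x_1,\dots,x_N\in I$ be at mutual distances at least $\rho$, where $\rho\le1$. Let $Y_i$ be a set of at most $D$ real numbers determined by $g(x_1),\dots,g(x_{i-1})$. For every set $\Lambda$ of indices and every $a>0$,*
$$P\big(Z\in\mathcal K,\ \operatorname{dist}(g(x_i),Y_i)\le a\rho^\nu\text{ for all }i\in\Lambda\big)\le(Ca)^{|\Lambda|}.$$

**Proof.** Let $b$ be smooth, supported in $|t|<1/2$, and equal to 1 for $|t|\le1/4$. Put $b_{ij}(t)=\rho^\nu b\big((t-(x_i,j\rho/2))/\rho\big)$. The supports have bounded overlap. If $\sum\lambda_{ij}^2=1$, then $\sum\lambda_{ij}b_{ij}$ has norm $\lesssim\rho^s$ in $L^2$ and $\lesssim\rho^{s-D}$ in $H^D$, hence norm $\lesssim1$ in $H^s$. We may therefore write
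$$Z=Z^0+C^{-1}\sum\xi_{ij}b_{ij},$$
with independent standard normal $\xi_{ij}$ that are independent of $Z^0$.

Condition on $Z^0$ and on the $\xi_{i'j}$ with $i'<i$. This fixes $Z$ on the earlier lines, and so fixes $Y_i$. Each $Z(x_i,y)$ remains normal with variance $\gtrsim\rho^{2\nu}$. Move each point of $Y_i$ to the nearest point of $J$. On $\{Z\in\mathcal K\}$ the $i$th condition implies $|Z(x_i,y)-c|\lesssim a\rho^\nu$ for some $y\in Y_i$, and this has conditional probability at most $Ca$. Multiply over $i\in\Lambda$. ∎

We also need local polynomial approximation. Let $d/2<\sigma\le s$ and $u\in H^\sigma$, and take cubes $Q$ of side $R$ with bounded overlap. By [11], the Sobolev embedding and scaling, there are polynomials $P_Q$ of degree at most $D$ with
$$\sum_Q\sup_Q|\nabla^j(u-P_Q)|^2\lesssim R^{2\sigma-2j-d}\sum_Q|u|_{\sigma,Q}^2\tag{2.2}$$
for $j=0$, and also for $j=1$ if $\sigma>d/2+1$. Here $|u|_{\sigma,Q}$ is the Sobolev–Slobodeckij seminorm. The last sum is $\lesssim\|u\|_{H^\sigma}^2$, and for fixed $u$ it tends to zero with the volume of $\bigcup Q$.

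## 3. The Posterior Mean and the Smoothest Function in the Limit

**Lemma 3.** *Let $d\ge2$ and $2k\le d+1$. Almost surely the following holds for every contour point $t$ and every $h\in\mathcal H$. If $h$ is constant on the level set of $Z$ near $t$, then $\nabla h,\dots,\nabla^kh$ vanish on that level set near $t$.*

**Proof.** Fix a box and an integer $M$. Let $\Delta_\rho^M$ be the $M$th difference with step $\rho$ in the first coordinate. Let $X_\rho$ consist of the points of $(M+1)\rho\,\mathbb Z^{d-1}$ at which this difference uses only points of $I$. There are $N\asymp\rho^{1-d}$ of them.

Apply Lemma 2 to all the points used. At the last point of each group let $Y_i$ contain the single value that makes the difference vanish. For small $a$, the probability that $Z\in\mathcal K$ and that half or more of the differences of $g$ are at most $a\rho^\nu$ in modulus is at most $2^N(Ca)^{N/2}\le2^{-N}$. By Borel–Cantelli, almost surely on $\{Z\in\mathcal O\}$,
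$$\liminf_{\rho=2^{-j}\to0}\ \rho^{\,d-1-2\nu}\sum_{x\in X_\rho}|\Delta^M_\rho g(x)|^2>0 .\tag{3.1}$$
We may assume this for all $M$ and all boxes of our countable family.

Subtract a constant from $h$, and argue by induction on $l\le k$. Let $u$ be a derivative of $h$ of order $l-1$, known to vanish on the contour near $t$. Then $u\in H^\sigma$ with $\sigma=s-l+1>d/2+1$. Fix $0<\vartheta<\min(1,\nu-l)$, so that $u\in C^{1+\vartheta}$. Suppose $\nabla u\ne0$ at a nearby contour point. There $\nabla u$ is parallel to $\nabla Z$. So there is a box with $Z\in\mathcal O$ on which $\partial_yu\ne0$ and $u(x,g(x))=0$.

Choose $M$ with $M\vartheta/D>\nu$. For $x\in X_\rho$, take a cube $Q$ of side $C\rho$ containing, with margin $\rho$, the graph of $g$ over the segment spanned by its group. Let $e_Q=\sup_Q|u-P_Q|$. By (2.2),
$$\sum e_Q^2=o(\rho^{2\sigma-d}),\qquad \sup_Q|\nabla(u-P_Q)|\lesssim\rho^\vartheta .$$
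In particular $e_Q=o(\rho)$ and $|\partial_yP_Q|\gtrsim1$ on $Q$. Over the segment, the zero set of $P_Q$ in $Q$ is therefore a graph $\gamma$ with $|\gamma-g|\lesssim e_Q$.

The oscillation of $\nabla P_Q$ on $Q$ is $\lesssim\rho^\vartheta$. Markov's inequality gives
$$|\nabla^jP_Q|\lesssim\rho^{1+\vartheta-j}\le R^{1-j}\quad(2\le j\le D),\qquad R=\rho^{1-\vartheta/D}.$$
Implicit differentiation then gives $|\gamma^{(M)}|\lesssim R^{1-M}$, so $|\Delta_\rho^M\gamma|\lesssim\rho^{M\vartheta/D}=o(\rho^\nu)$. Thus
$$\sum_{x\in X_\rho}|\Delta_\rho^Mg(x)|^2=o(\rho^{2\nu-2(l-1)})+o(\rho^{2\nu-(d-1)}).$$
Since $2(l-1)\le d-1$, this contradicts (3.1). ∎

**Proof of Theorem 2(a).** Let $\Pi$ be the law of $Z$ given $\mathcal D_\infty$. Almost surely it is carried by continuous functions having the same data as $Z$. A contour point at level $c$ is a limit of design points with $Z>c$ and of design points with $Z<c$, so all these functions equal $c$ there.

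Let $t$ be a contour point and $|\beta|=k$. In Lemma 1 take for $\xi$ the functional $f\mapsto\partial^\beta f(t)$. The resulting $h\in\mathcal H$ vanishes at all contour points. Lemma 3 gives
$$\operatorname{Var}_\Pi\partial^\beta f(t)=\partial^\beta h(t)=0 .$$
The set of all $t$ where this variance vanishes depends only on $\Pi$. By continuity and separability, $\Pi$-almost every $f$ has $\partial^\beta f=\partial^\beta\bar Z_\infty$ on the whole of that set. Hence so does $Z$, almost surely. Finally, $\bar Z_n\to\bar Z_\infty$ in $C^k$. ∎

The same lemma settles the behavior of the estimate in [16, Section 4]. Let $P_1$ be the orthogonal projection in $\mathcal H$ onto the complement of a finite dimensional space of polynomials, possibly $\{0\}$. Let $\hat f_n$ minimize $\|P_1f\|_{\mathcal H}$ subject to $a_i\le f(t_i)\le b_i$ for $i\le n$.

**Theorem 3.** *Under the assumptions of Theorem 2(a), almost surely $\nabla^k\hat f_n\to0$ at every contour point. In particular $\nabla\hat f_n$ is inconsistent at every contour point.*

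**Proof.** Let $\psi$ be smooth, nondecreasing, and equal to $c$ on $[c-\epsilon,c+\epsilon]$ for each threshold $c$. If $\tilde Z$ is smooth and within $\epsilon$ of $Z$, then $\psi(\tilde Z)$ satisfies all the constraints. So $\|P_1\hat f_n\|$ is bounded.

Let $t$ be a contour point. If $\|\hat f_n\|$ were unbounded, a subsequence of $\hat f_n/\|\hat f_n\|$ would converge to a nonzero polynomial vanishing on the contour near $t$. Repeated use of Lemma 3 with $k=1$ would make all its derivatives vanish at $t$, which is impossible. Thus $\hat f_n$ is bounded in $\mathcal H$ and relatively compact in $C^k$. Every limit belongs to $\mathcal H$ and is constant on the contour near $t$, so Lemma 3 applies to it. ∎

## 4. The Rate Attained by the Estimate of Section 2

For $d\ge2$ and $2k\le d+1$, define lengths $w_0\le\dots\le w_k\le1$ and numbers $\tau_l$ by
$$w_0=n^{-1/(\nu+d-1)},\qquad w_l^{\,2\nu+d-1-2l}=w_{l-1}^{\,d+1-2l},\qquad\tau_l=w_l^{\,s-l-1/2}.$$
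One may think of $w_l$ as the resolution at which $\nabla^lZ$ is seen along the contour. We have
$$\tau_0^2=\frac{w_0^\nu}{n},\qquad \tau_l=\frac{\tau_{l-1}}{w_{l-1}^{\nu}}=w_{l-1}^{(d+1-2l)/2},\qquad \frac{\tau_k}{w_k^{(d-1)/2}}=w_k^{\nu-k}=n^{-r_k}.\tag{4.1}$$

Theorem 1(a) is trivial when $r_k=0$. So in this section let $2k\le d$, which makes every $w_l$ a negative power of $n$. Through the end of Lemma 6, all probabilities are conditional on $Z\in\mathcal K$, an event we may assume has positive probability.

Divide $I$ into cubes $\omega$ of side $R$, changing $R$ by a bounded factor if necessary, and put
$$B_\omega=\{(x,y):x\in\omega,\ |y-g(x)|\le R^\nu\}.$$
The following is an inequality of Markov–Remez type. For such inequalities on other sets see [7] and [12].

**Lemma 4.** *Let $\eta>0$. Outside an event of probability $O(R^L)$ for every $L$, all $\omega$ and all polynomials $P$ of degree at most $D$ satisfy*
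$$\sup_{B_\omega}\big(|P|+R^\nu|\nabla P|\big)^2\lesssim R^{1-d-\eta}\int_\omega P(x,g(x))^2\,dx .\tag{4.2}$$

**Proof.** Put $\vartheta=\nu-\alpha$. Let $q$ be the Taylor polynomial of $g$ of degree $\lfloor\alpha\rfloor$ at the center of $\omega$, and let $z(x)=R^{-\alpha}(g-q)(x)$. On $\omega$ we have $|z|\le C$ and $|\nabla z|\le C/R$. The function
$$\tilde P(x,z)=P(x,q(x)+R^\alpha z)$$
is a polynomial of bounded degree. Let $\mu(P)$ be its maximum modulus for $x\in\omega$, $|z|\le C+1$. Markov's inequality gives $|\nabla_x\tilde P|\lesssim\mu/R$ and $|\partial_z\tilde P|\lesssim\mu$. So the left side of (4.2) is $\lesssim\mu^2$, and $P(x,g(x))$ has Lipschitz constant $\lesssim\mu/R$.

It suffices to find one $x\in\omega$ with
$$|P(x,g(x))|\gtrsim R^{2D\vartheta}\mu(P).\tag{4.3}$$
Indeed, the mean of $P(x,g(x))^2$ over $\omega$ is then $\gtrsim R^{2D\vartheta(d+1)}\mu^2$, and $\vartheta$ is as small as we please.

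Cut $\omega$ into a fixed number of equal subcubes. If this number is large enough, then for every $P$ there is a subcube throughout which $\max_{|z|\le C+1}|\tilde P(x,z)|\ge\mu/2$. In each subcube choose $N\asymp R^{-\vartheta/\nu}$ points at mutual distances at least $\rho=R^{1+\vartheta/\nu}$. This is possible because $d\ge2$.

Take an $R^{3D\nu}$-net of the polynomials with $\sup_T|P|=1$. It has $R^{-O(1)}$ members. Apply Lemma 2 with $a$ small and with $Y_i$ the real parts of the roots of $P(x_i,\cdot)$, taking $Y_i$ empty if that polynomial is constant. Outside an event of probability $R^{-O(1)}2^{-N}$, for every $P$ in the net, every subcube contains an $x$ with $g(x)$ at distance at least $aR^{\nu+\vartheta}$ from these roots. Factoring $P(x,\cdot)$ gives
$$|P(x,y)|\lesssim R^{-2D\vartheta}|P(x,g(x))|\qquad\text{for }|y-g(x)|\lesssim R^\alpha .$$
This proves (4.3) on the net.

The region defining $\mu$ lies in $T$ and contains a ball of radius $\gtrsim R^\alpha$. Hence $R^{D\alpha}\sup_T|P|\lesssim\mu(P)\le\sup_T|P|$. The mesh of the net is thus negligible in (4.3), which extends to all $P$. ∎

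Put
$$\|u\|_\Gamma^2=\int_Iu(x,g(x))^2dx,\qquad N_R(u)^2=R^{d-1}\sum_\omega\sup_{B_\omega}|u|^2 ,$$
so that $\|u\|_\Gamma\le N_R(u)$. Enclose each $B_\omega$ in a cube of side $CR$, approximate $u$ there by (2.2), and apply (4.2) to the polynomials. On the event of Lemma 4 we obtain, for all $u\in H^\sigma$ at once,
$$N_R(\nabla^ju)\lesssim R^{-j\nu-\eta}\big(\|u\|_\Gamma+R^{\sigma-1/2}\|u\|_{H^\sigma}\big),\qquad j=0,1,\quad d/2+j<\sigma\le s.\tag{4.4}$$

Call an event *overwhelming* if its complement has probability $O(n^{-L})$ for every $L$. For $l=1,\dots,k$ in turn, apply (4.4) with $j=1$ and $R=w_{l-1}$ to the derivatives of $h$ of order $l-1$. By (4.1), this bounds $\|\nabla^lh\|_\Gamma$ by $\tau_l(\|h\|_{\mathcal H}+\|h\|_\Gamma/\tau_0)$, times an arbitrarily small power of $n$. Then apply (4.4) with $j=0$ and $R=w_k$ to $\nabla^kh$. On an overwhelming event, all $h\in\mathcal H$ satisfy
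$$|\nabla^kh(t)|\lesssim n^{-r_k+\eta}\big(\|h\|_{\mathcal H}+\|h\|_\Gamma/\tau_0\big)\tag{4.5}$$
at every $t$ in the bands $B_\omega$ of scale $R\asymp w_k$.

Now fix a small $\eta>0$ and an integer $M$, and put
$$\delta=w_0^\nu n^\eta,\qquad n_0=\lfloor2^{-M-1}n\rfloor .$$

**Lemma 5.** *On an overwhelming event, every $f\in\mathcal K$ giving the same first $n_0$ data as $Z$ has $\|g_f-g\|_\infty\le\delta$.*

**Proof.** Suppose $|g_f-g|>\delta$ at some point. On a cube containing that point, of side a small multiple of $\delta^{1/\alpha}$, the function $g_f-g$ is within $\delta/8$ of its Taylor polynomial at the point. By Markov's inequality, $g_f-g$ has one sign and modulus greater than $\delta/2$ on some cell of a fixed grid of mesh $\asymp\delta^{1/\alpha}$. One of the two slabs over that cell between $g$ and $g\pm\delta/2$ therefore contains none of $t_1,\dots,t_{n_0}$.

Given $Z$, there are polynomially many such slabs. Each has volume $\gtrsim\delta^{1+(d-1)/\alpha}\ge n^{-1+\eta}$ if $\alpha$ is near $\nu$. A union bound finishes the proof. ∎

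Let $\hat g=E(g\mid\mathcal D_{n_0})$ and $t^*=(x_0,\hat g(x_0))$. On the event of Lemma 5, $\|\hat g-g\|_\infty\le\delta$. Fix $|\beta|=k$ and put
$$\ell=\partial^\beta Z(t^*),\qquad V_m=\operatorname{Var}(\ell\mid\mathcal D_m),\qquad v_m=EV_m\qquad(n_0\le m\le n).$$

**Lemma 6.** $\;v_n\lesssim\big(n^{-r_k+C\eta}\big)^{2-2^{1-M}}$, *where $C$ depends only on $\nu$ and $d$.*

**Proof.** A subscript $m$ on $E$ or $\operatorname{Cov}$ denotes conditioning on $\mathcal D_m$. Let $h_m(t)=\operatorname{Cov}_m(Z(t),\ell)$. Lemma 1 gives
$$\|h_m\|_{\mathcal H}^2\le V_m=\partial^\beta h_m(t^*).\tag{4.6}$$
To use (4.5) we need $\|h_m\|_\Gamma$ to be small. We show that if it is not small, the next observation reduces the variance appreciably.

All quantities below are bounded by fixed powers of $n$. Exceptional events therefore contribute terms that are $O(n^{-L})$ for every $L$, and we omit them. Choose $R$ with $R^\nu\asymp\delta n^\eta$, and put
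$$U_m=E\|h_m\|_\Gamma^2,\qquad W_m=EN_R(\nabla h_m)^2 .$$
By (4.6) and (4.4), the latter with a sufficiently small exponent in place of $\eta$,
$$\delta^2W_m\lesssim n^{-\eta}\big(U_m+R^{2s-1}v_m\big).\tag{4.7}$$

Let $\mathbf 1_f(t)$ be the indicator of $f(t)\ge c$. Hold the true contour $g$ fixed, and let $f$ have the posterior law given $\mathcal D_m$. By Lemma 5,
$$f(x,g(x)+\delta)-c=\int_{g(x)-\delta}^{g(x)+\delta}\mathbf 1_f(x,y)\,\partial_yf(x,y)\,dy .$$
Take covariances with $\partial^\beta f(t^*)$, and write $F_m(t)=\operatorname{Cov}_m(\mathbf 1_Z(t)\partial_yZ(t),\ell)$. Then $h_m(x,g(x)+\delta)$ is the integral of $F_m(x,\cdot)$ over the same interval. The Schwarz inequality and the mean value theorem give
$$U_m\lesssim\delta\,E\int_{\hat B}F_m(t)^2dt+\delta^2W_m,\qquad \hat B=\{(x,y):x\in I,\ |y-\hat g(x)|\le2\delta\}.\tag{4.8}$$

The expected integral equals $E[F_m(t)^2;\,t\in\hat B]$ for $t=t_{m+1}$. The next datum reveals $\mathbf 1_Z(t)$, so the law of total covariance reads
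$$F_m(t)=E\big[\mathbf 1_Z(t)\,\partial_yh_{m+1}(t)\mid\mathcal D_m,t\big]+\operatorname{Cov}\big(\mathbf 1_Z(t)E_{m+1}\partial_yZ(t),\ E_{m+1}\ell\mid\mathcal D_m,t\big).$$
Here $\partial_yZ$ is bounded, $\hat B$ is $\mathcal D_m$-measurable, and $E(E_{m+1}\ell-E_m\ell)^2=v_m-v_{m+1}$. Hence
$$E\int_{\hat B}F_m^2\lesssim E\big[|\nabla h_{m+1}(t_{m+1})|^2;\ t_{m+1}\in\hat B\big]+v_m-v_{m+1}.\tag{4.9}$$

Let $m\ge2n_0$. The function $h_{m+1}$ is symmetric in the observations numbered $n_0+1,\dots,m+1$. So the first term on the right of (4.9) may be replaced by its average over these design points, of which there are $\gtrsim n$. The set $\hat B$ lies within vertical distance $3\delta\le R^\nu$ of the graph of $g$. By Chernoff's bound, on an overwhelming event the part of this $3\delta$-band over each $\omega$ contains $\lesssim n\delta R^{d-1}$ design points, since $n\delta R^{d-1}\gtrsim n^\eta$. The term in question is thus $\lesssim\delta W_{m+1}$, and
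$$U_m\lesssim\delta(v_m-v_{m+1})+\delta^2(W_m+W_{m+1}).\tag{4.10}$$

Let $2n_0\le N\le n/2$. Insert (4.7) in (4.10) and sum over $N\le m<2N$. The terms $n^{-\eta}U_m$ with $m<2N$ are absorbed on the left. For the remaining one, Lemma 5 gives $|f(x,g(x))-c|\lesssim\delta$ under the posterior, so $U_{2N}\lesssim\delta^2v_{2N}$. Since $v_m$ is nonincreasing,
$$\sum_{N\le m<2N}U_m\lesssim(\delta+nR^{2s-1})\,v_N .$$
By (4.1), some $m$ in this range has $U_m\lesssim n^{C\eta}\tau_0^2v_N$. For small $\eta$ we have $\delta=o(w_k^\nu)$, so (4.5) applies at $t^*$. With (4.6) it yields
$$v_{2N}\le v_m\lesssim n^{-r_k+C\eta}\sqrt{v_N}.$$
Start from $v_{2n_0}\lesssim1$ and apply this $M$ times. ∎

**Proof of Theorem 1(a).** We remove the conditioning on $\mathcal K$, keeping the above definitions of $t^*$ and $V_n$ as functions of the data. On $\{Z\in\mathcal K\}$, the martingale $\pi_n=P(Z\in\mathcal K\mid\mathcal D_n)$ has an almost surely positive limit. By Chebyshev's inequality, the unrestricted posterior law of $\ell$ gives mass at least $\pi_n/2$ to an interval of length $4\sqrt{V_n}$.

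This law is log-concave, and a log-concave density on the line is at most the reciprocal of its standard deviation [14, Lemma 5.5]. Its standard deviation is therefore at most $8\sqrt{V_n}/\pi_n$. The same argument applies to $Z(t^*)$. Thus, on $\{Z\in\mathcal K\}$,
$$\partial^\beta(\bar Z_n-Z)(t^*)=O_P(\sqrt{v_n}),\qquad \bar Z_n(t^*)-c=O_P(\delta).\tag{4.11}$$

Suppose also that $p\in B$, so that $|p-t^*|\le\delta$ on the event of Lemma 5. Almost surely $p$ is not an end of $S$. By Theorem 2(a) and its proof, $\bar Z_\infty(p)=c$ and $\partial_y\bar Z_\infty(p)>0$.

At an earlier point $t$ of $S$ we have $Z(t)\neq c$, so the limiting posterior is carried by functions lying weakly on one side of $c$ near $t$. If $\bar Z_\infty(t)=c$, almost all of them would have $f(t)=c$ and $\partial_yf(t)=0$, contrary to Bulinskaya's lemma. So $p$ is the first point of $S$ at which $\bar Z_\infty=c$.

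Convergence in $C^1$ now gives $\hat p_n\to p$, and (4.11) gives $|\hat p_n-p|=O_P(\delta)$. The $C^\alpha$ norms of $Z$ and $\bar Z_n$ are bounded in probability. So replacing $t^*$ by $p$ or $\hat p_n$ changes their $k$th derivatives by $O_P(\delta^{\min(1,\alpha-k)})$. Since $\nu>1$, for $\alpha$ near $\nu$ this is $O_P(n^\eta w_0^{\nu-k})=O_P(n^{-r_k+\eta})$. Taking $\eta$ small and $M$ large in Lemma 6 completes the proof. ∎

## 5. Lower Bounds for Arbitrary Estimates

We seek a perturbation of $Z$ that changes a $k$th derivative, leaves the data alone, and hardly changes the law of the field. It has to follow the contour and so must depend on $Z$. We build it one scale at a time, using only coarser scales at each step, as in Girsanov's theorem.

Let $Z_j$, $j\ge0$, be independent stationary Gaussian fields with spectral densities
$$c_0\big[(4^j+|\xi|^2)^{-s}-(4^{j+1}+|\xi|^2)^{-s}\big].$$
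Their sum is a Matérn field. For small $c_0$ we may thus write $Z=Z_{-1}+\sum_{j\ge0}Z_j$, with $Z_{-1}$ independent of the rest. Let $\mathcal F_j$ be generated by $Z_{-1},\dots,Z_{j-1}$. The tail $Z_{\ge j}=\sum_{i\ge j}Z_i$ has the law of $2^{-j\nu}Z_{\ge0}(2^j\cdot)$. Gaussian tail bounds and Borel–Cantelli give $\sup_T|Z_{\ge j}|=O((j+1)2^{-j\nu})$ almost surely.

Write $\rho=2^{-j}$. We say that $F=O_j(a)$ if $|\partial^\beta F|\lesssim a\rho^{-|\beta|}$ for every $\beta$. Such bounds multiply. The spectral density of $Z_j$ is $\gtrsim4^j(4^j+|\xi|^2)^{-s-1}$, so its reproducing kernel norm $\|\cdot\|_j$ satisfies
$$\|F\|_j^2\lesssim a^2\rho^{-2s}\operatorname{vol}(\operatorname{supp}F)\qquad\text{if }F=O_j(a).\tag{5.1}$$

**Lemma 7.** *Let $u_j$, $j\ge0$, be functions determined by $\mathcal F_j$ and the design. Suppose that on an event $G'$ they are all defined and $\sum\|u_j\|_j^2\le e$, a constant. Then on $G'$ the series $u=\sum u_j$ converges in $\mathcal H$, and $\|u\|_{\mathcal H}^2\le e$.*

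*Let $\mathcal O$ be any open set of fields, and let $\mathcal E\subset\mathcal O$ be a measurable set that may depend on the design. Let $|\lambda_1|,\dots,|\lambda_M|\le\lambda$. Suppose that on $G'$ all the fields $Z+\lambda_iu$ lie in $\mathcal O$ and at most one lies in $\mathcal E$. Then*
$$P(Z\in\mathcal E)\le\frac1M+P(Z\in\mathcal O)-P(G')+\lambda\sqrt e .\tag{5.2}$$

**Proof.** Replace $u_j$ by zero from the first index at which it is undefined or would take the sum above $e$. Nothing changes on $G'$, and the bound now holds everywhere. The first assertion follows from the formula for the norm of a sum of kernels [2].

Given the design, the map $(Z_j)\mapsto(Z_j+\lambda_iu_j)$, which leaves $Z_{-1}$ fixed, is triangular and invertible. Given the earlier transformed components, the $j$th is a fixed shift of $Z_j$, with relative entropy $\lambda_i^2\|u_j\|_j^2/2$. By the chain rule and Pinsker's inequality, the laws of $Z+\lambda_iu$ and $Z$ differ by at most $\lambda\sqrt e/2$ on every set. Applying this to $\mathcal E$ and to $\mathcal O$ gives
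$$P(Z\in\mathcal E)\le P(Z+\lambda_iu\in\mathcal E,\ G')+P(Z\in\mathcal O)-P(G')+\lambda\sqrt e .$$
Average over $i$. ∎

We now construct the $u_j$ for $d\ge2$, with $\mathcal O$ and $\mathcal K$ as in Section 2. Let
$$G=\{Z\in\mathcal K,\ \sup_T|Z_{\ge j}|\le(j+1)2^{-j\nu}/\kappa\text{ for all }j\}.$$
Then $P(G)\to P(Z\in\mathcal O)$ as $\kappa\to0$. By (2.1), two outcomes in $G$ with the same $Z_{-1},\dots,Z_{j-1}$ have contours within $O(\rho^\alpha)$ of each other. So on $G$ the function $E(g1_G\mid\mathcal F_j)/P(G\mid\mathcal F_j)$ is within $O(\rho^\alpha)$ of $g$.

Convolve this function at scale $\rho$ with a smooth compactly supported kernel that reproduces polynomials of degree $D$, and call the result $\gamma_j$. It is $\mathcal F_j$-measurable. Let $I'$ be the cube concentric with $I$ and of half its side. On $G$, over $I'$, and for all $j$ at least some large constant $\bar\jmath$,
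$$|\gamma_j-g|\lesssim\rho^\alpha,\qquad\gamma_j-\gamma_{j-1}=O_j(\rho^\alpha),\qquad\nabla\gamma_j=O_j(1).\tag{5.3}$$
Let $\chi$ be smooth, supported in $[-1,1]$, and equal to 1 on $[-\frac12,\frac12]$. Put $\chi_j=\chi((y-\gamma_j(x))/\rho)$. Then $\chi_j=O_j(1)$, and $y-\gamma_j=O_j(\rho)$ on its support. If $\bar\jmath$ is large, this support lies in $B$, and $\chi_j=1$ wherever $|y-g(x)|\le\rho/4$.

Suppose we are given indices $\bar\jmath\le j_k\le j_{k-1}\le\dots\le j_0\le\infty$, with $j_k$ finite. Put $w=2^{-j_k}$. Suppose we are also given a function $a(x)=O_{j_k}(\varepsilon)$, with $\varepsilon\le1$, supported in a cube of side $\asymp w$ inside $I'$. Let $q(j)=l$ for $j_l<j\le j_{l-1}$, and let $q(j)=1$ for $j>j_0$. Define polynomials in $y$ by
$$\Phi_{j_k}=a(x)(y-\gamma_{j_k}(x))^k,\qquad\Phi_j=\Phi_{j-1}-\Theta_j\quad(j>j_k),$$
where $\Theta_j$ is the Taylor polynomial of $\Phi_{j-1}(x,\cdot)$ of degree $q(j)-1$ at $\gamma_j(x)$. Thus $\partial_y^k\Phi_j=k!\,a$ for all $j$, while $\Phi_j$ has a zero of order at least $q(j)$ on the current approximation to the contour. Finally put
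$$u_{j_k}=\chi_{j_k}\Phi_{j_k},\qquad u_j=-\zeta_j(x)\chi_j\Theta_j\quad(j>j_k),\tag{5.4}$$
and $u_j=0$ for $j<j_k$. Here $\zeta_j=1$ for $j\le j_0$, and the other $\zeta_j$ will be chosen below.

**Lemma 8.** *Let $\varepsilon_k=\varepsilon$ and $\varepsilon_i=\varepsilon_{i+1}2^{-j_i\alpha}$ for $1\le i<k$. On $G$, for $j>j_k$ and $q=q(j)$,*
$$\chi_j\Theta_j=O_j(\varepsilon_q\rho^{\alpha+q-1}),\qquad|\Phi_j(x,g(x))|\lesssim\rho^\alpha .\tag{5.5}$$
*Moreover*
$$\|u_{j_k}\|_{j_k}^2\lesssim\varepsilon^2w^{2k-2\nu},\qquad\|u_j\|_j^2\lesssim\varepsilon_q^2\,w^{d-1}\rho^{\,2q-d-1-2(\nu-\alpha)}\quad(j_k<j\le j_0).\tag{5.6}$$

**Proof.** Write $\Phi_j=\sum_ic_{j,i}(x)(y-\gamma_j)^i$. Then $c_{j,k}=a$ and $c_{j,0}=0$. The coefficient of $(y-\gamma_j)^i$ in $\Phi_{j-1}$ is
$$\sum_{l\ge i}\binom li c_{j-1,l}\,(\gamma_j-\gamma_{j-1})^{l-i}.\tag{5.7}$$
We claim that $c_{j,i}=O_j(\varepsilon_i)$, and use downward induction on $i$. For $1\le i<k$, the coefficient is zero as long as $j\le j_i$. For $j>j_i$ it equals (5.7), and $\varepsilon_l\rho^\alpha\le\varepsilon_{l-1}$ for all $l>i$. So
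$$c_{j,i}-c_{j-1,i}=O_j(\varepsilon_{i+1}\rho^\alpha).$$
Summing the geometric series proves the claim. With (5.3), the claim gives the second part of (5.5).

Since $c_{j-1,l}=0$ for $l<q$, the expression (5.7) is $O_j(\varepsilon_q\rho^{\alpha(q-i)})$ for $i<q$. Multiply by $\chi_j(y-\gamma_j)^i=O_j(\rho^i)$. As $\alpha>1$, the largest bound occurs at $i=q-1$, and this gives the first part of (5.5).

For (5.6) use (5.1). The function $u_{j_k}$ is $O_{j_k}(\varepsilon w^k)$ with support of volume $\lesssim w^d$, and the later $u_j$ have supports of volume $\lesssim w^{d-1}\rho$. ∎

**Proof of Theorem 2(b).** First let $d\ge2$ and $2k>d+1$. Take $j_k=\bar\jmath$ and $j_{k-1}=\infty$, so that $q(j)=k$ always. Take $\varepsilon=1$, and let $a=1$ on the concentric cube $I''$ of half the side of $I'$. For $\alpha$ near $\nu$ the bounds (5.6) have a finite sum $e$. On $G$ the series $u$ converges in $C^k$, and its partial sums equal $\Phi_j$ near the contour. Hence
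$$u(x,g(x))=0,\qquad\partial_y^ku(x,g(x))=k!\,a(x).$$
For small $\lambda$, the fields $Z+(i\lambda/M)u$, $1\le i\le M$, lie in $\mathcal O$ and have the same contour and the same data as $Z$. Their $k$th derivatives in $y$ are distinct at each point of the contour over $I''$.

Let $\mathcal E$ be the set of $f\in\mathcal O$ whose data produce a point $t$ on this part of the contour and the correct value $\theta=\nabla^kf(t)$. Apply (5.2) with $G'=G$. Let $\lambda\to0$, then $M\to\infty$ and $\kappa\to0$. We get $P(Z\in\mathcal E)=0$. Countably many boxes cover all contour points.

For points not at a threshold, in any dimension, let $\mathcal O$ consist of the fields that avoid all thresholds on a fixed closed ball. Let $u=u_0$ be a fixed smooth function supported in that ball, with $\partial_y^ku=1$ on the ball of half the radius. Let $G'$ be the event that $Z$ stays at distance at least $\kappa$ from the thresholds on the ball. The same argument applies.

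There remains a contour point in dimension one. Let $\mathcal O$ consist of the $f$ such that $f'>0$ on an interval $J$, $f$ meets no threshold but $c$ on $J$, and $f$ meets $c$ at a point $z$ of the open middle third of $J$. Take smooth $\phi_0,\phi_1$ supported in $J$ and equal to $1$ and $y^k$ on the middle third. Write $Z=Z^0+\xi_0\phi_0+\xi_1\phi_1$, with $(\xi_0,\xi_1)$ nondegenerate normal and independent of $Z^0$. Given $Z^0$, on $\mathcal O$ the data depend only on $z$, and
$$\xi_0=c-Z^0(z)-\xi_1z^k,\qquad Z^{(k)}(z)=(Z^0)^{(k)}(z)+k!\,\xi_1 .$$
For each $z$ the estimate is correct for at most one $\xi_1$. These pairs $(z,\xi_1)$ form a planar null set, and so does their image under the $C^1$ map $(z,\xi_1)\mapsto(\xi_0,\xi_1)$. ∎

**Proof of Theorem 1(b).** We may assume $\eta<\min(1,\nu-k)$. Take
$$j_l=\max(\bar\jmath,\lceil\log_2(1/w_l)\rceil),\qquad \varepsilon=n^{-r_k-\eta},$$
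and let $a$ be a bump of width $\asymp w_k$ with $a(x_0)=\varepsilon$.

Below the scale $w_0$ we follow the contour only where a datum is at risk. Put $\delta=w_0^\nu n^{\eta/2}$. Let $X$ consist of $x_0$ and the abscissae of those design points $(x_i,y_i)$ with $x_i\in\operatorname{supp}a$ and $|y_i-\gamma_{j_0}(x_i)|\le\delta$. Outside an event of probability $o(1)$,
$$|X|\lesssim n\delta w_k^{d-1}=n^{\eta/2}(w_k/w_0)^{d-1}.\tag{5.8}$$
Let $j_*=\lceil2\log_2n\rceil$. For $j_0<j\le j_*$, choose $\zeta_j=O_j(1)$ equal to 1 on $X$ and vanishing at distance more than $\rho$ from $X$. Put $\zeta_j=0$ for $j>j_*$.

We first bound $\sum\|u_j\|_j^2$. All scales used are $\gtrsim n^{-2}$. For $\alpha$ near $\nu$, replacing $\alpha$ by $\nu$ in the following bounds therefore costs at most a factor $n^{\eta/4}$. After this replacement, (4.1) gives
$$\varepsilon_q^2w_k^{d-1}\asymp n^{-2\eta}\tau_q^2=n^{-2\eta}w_{q-1}^{d+1-2q}.$$
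So (5.6) yields $\|u_{j_k}\|_{j_k}^2\lesssim n^{-2\eta}$, and for $j_k<j\le j_0$,
$$\|u_j\|_j^2\lesssim n^{-7\eta/4}(w_{q-1}/\rho)^{d+1-2q}\lesssim n^{-7\eta/4}.$$
For $j_0<j\le j_*$ the support of $u_j$ has volume $\lesssim|X|\rho^d$. Then (5.1), (5.5) and (5.8) yield
$$\|u_j\|_j^2\lesssim n^{-7\eta/4}(w_0/w_k)^{d-1}|X|\lesssim n^{-5\eta/4}.$$
There are $O(\log n)$ terms, so for large $n$ we may take $e=n^{-\eta}$.

Next we check that the data are unchanged. Fix $M$, and consider $f=Z+iu$ for $1\le i\le M$. Since $\|u\|_{C^1}\lesssim\sqrt e$, for large $n$ we have $f\in\mathcal O$ and
$$|g_f(x)-g(x)|\lesssim|u(x,g(x))|.$$
On the contour, $u=\Phi_{j_0}-\sum_{j>j_0}\zeta_j\Theta_j$. By (5.5) this is $O(w_0^\alpha)=o(\delta)$. Also $|\gamma_{j_0}-g|=o(\delta)$. So no datum changes at a design point whose abscissa is outside $X$. For $x\in X$, the value of $u$ on the contour is $\Phi_{j_*}(x,g(x))=O(n^{-2\alpha})$. With probability $1-O(1/n)$, no design point is within vertical distance $n^{-2}$ of the graph of $g$. Let $G'$ be the intersection of this event with $G$ and (5.8). On $G'$, for large $n$, all $M$ fields give the same data as $Z$.

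Finally, put $\theta(f)=\partial_y^kf(x_0,g_f(x_0))$. On the line $x=x_0$ the crossing moves by $O(n^{-2\alpha})$. It thus stays in the interval $|y-g(x_0)|<2^{-j_*}/4$, where $u=\Phi_{j_*}$. Therefore
$$\theta(Z+iu)=\theta(Z)+i\,k!\,\varepsilon+O\big(n^{-2\alpha\min(1,\alpha-k)}\big).$$
Both $r_k$ and $\eta$ are less than $\min(1,\nu-k)$, so the error is $o(\varepsilon)$ for $\alpha$ near $\nu$.

Let $\mathcal E$ be the set of $f\in\mathcal O$ whose data make $|\theta_n-\theta(f)|\le\varepsilon/3$. On $G'$ at most one of the $M$ fields is in $\mathcal E$. By (5.2),
$$\limsup_nP(Z\in\mathcal E)\le\frac1M+P(Z\in\mathcal O)-P(G).$$
Let $M\to\infty$ and $\kappa\to0$. Since $\eta$ was arbitrarily small, the theorem follows. ∎

**Remarks and Examples.** The proof of Theorem 1(a) shows that $\hat p_n\to p$ on $A$ whenever $d\ge2$, so on $A$ the point $p$ is a function of the full data. Estimates consistent in probability have an almost surely convergent subsequence. Theorem 2(b) therefore rules out consistent estimation of $\nabla^kZ(p)$ when $2k>d+1$.

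In the plane only the gradient can be recovered, and
$$r_1=\frac{\nu-1}{(\nu+1)(2\nu-1)} .$$
This is largest at $\nu=2$, where it equals $1/9$. Further smoothness hurts, because the information lies in the roughness of the contour.

In three dimensions $r_1=(\nu-1)/(\nu(\nu+2))$. For $\nu>2$ the second derivatives can also be recovered, but more slowly than any power of $n$. In four dimensions, again for $\nu>2$, they have the exponent
$$r_2=\frac{3(\nu-2)}{(\nu+3)(4\nu^2-1)} .$$

None of these exponents depends on the number of thresholds. Some knowledge of the covariance is indispensable, since with one threshold at zero the fields $Z$ and $2Z$ give the same data. The theorems concern probability under the Gaussian model, and are not worst-case statements over a class of functions. We have not determined the factor $n^{o(1)}$, or the rates for designs other than the uniform random one.
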